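# Structural Functional Observability and Minimal Sensor and Actuator Placement without Diagonalizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** For generically diagonalizable systems, Zhang, Fernando and Darouach obtained a dilation criterion for structural functional observability (SFO), and closed-form solutions of the minimal sensor and actuator placement problems for SFO and structural output controllability (SOC). We remove diagonalizability from all three results. For every structured system with independent parameters, SFO holds exactly when each functional state is output-reachable and lies in no *graded dilation*, a local obstruction introduced here. When the sensors to be placed are unconstrained, we find their minimum number in closed form and construct an optimal placement in polynomial time. This proves a conjecture of those authors. When the actuators are unconstrained and $\bar C$ has full generic row rank $p$, the minimum number needed for SOC is $\max\{1,\max_{k\ge1}\lceil (p-\operatorname{grank}\bar C\bar A^k)/k\rceil\}$. If the zero eigenvalue generically has no Jordan block larger than two, maximum flows evaluate this formula and also decide SOC. Both flow methods can fail at block size three.

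**Keywords:** functional observability, output controllability, graded dilation, actuator/sensor selection, graph theory

## 1. Introduction

In a large network, usually only a small part of the state has to be estimated or steered. Functional observability (Fernando et al., 2010) and output controllability (Kreindler and Sarachik, 1964) describe when this is possible. Their structural versions, SFO and SOC, ask the same questions when only the zero pattern of the system is known. The basic design problems are then to achieve SFO with the fewest sensors and SOC with the fewest actuators.

Montanari et al. (2022) proposed a test for SFO based on minimal dilations, which is not sufficient for general systems. Complete criteria were given by Zhang et al. (2023), and the dual question of which states lie in the controllable subspace was studied by Commault et al. (2017) and van der Woude et al. (2019). These characterizations rest on a global quantity, the generic dimension of the observable or controllable subspace. Eigenspace tests for numerical systems can be found in Montanari et al. (2024) and Fernando (2026).

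The closest earlier work is Zhang et al. (2024). Their Theorem 2 shows that the dilation test is exact when the state matrix is generically diagonalizable. Under the same hypothesis, they solve the sensor problem (Theorem 4), verify SOC by a maximum flow (Corollary 4), and solve the actuator problem (Theorem 6). They leave both placement problems open for general systems. For sensors they give an upper bound and conjecture that it is optimal.

On the actuator side, deterministic polynomial-time verification of SOC has been open since Murota and Poljak (1990). Gao et al. (2014) proposed a greedy placement method, and Czeizler et al. (2018) proved NP-hardness when each actuator drives a bounded number of states. For full-state control within $K$ steps, Han et al. (2026) recently showed that the minimum number of inputs is $\max\{n-\operatorname{grank}\bar A,\lceil n/K\rceil\}$.

This paper treats arbitrary state patterns. Its contributions are the following.

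- Firstly, we define graded dilations and show that they describe exactly the unobservable motions associated with the zero eigenvalue (Theorem 1). This gives a dilation criterion for SFO that is valid for all structured systems (Theorem 2).
- Secondly, we show that a linking condition decides SOC whenever the generic Jordan blocks at zero have size at most two (Theorem 3). A system with nine states shows that two cannot be replaced by three.
- Thirdly, we solve the unconstrained minimal sensor placement problem for all structured systems, in closed form and in polynomial time, even when some sensors are already installed (Theorem 4). The conjecture of Zhang et al. (2024) follows.
- Lastly, we solve the unconstrained minimal actuator placement problem in terms of generic ranks, allowing installed actuators and a time horizon (Theorem 5). The formula contains those of Zhang et al. (2024) and Han et al. (2026). We evaluate it deterministically for block size at most two when there is no horizon constraint. For general patterns, we show that the deterministic problem is equivalent to SOC verification, which we do not settle.

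Sections 2 and 3 give the preliminaries and the problem statements. Section 4 develops graded dilations. Sections 5 and 6 contain the criteria for SFO and SOC, and Section 7 treats the placement problems. Section 8 concludes.

**Notations:** We write $[M_1;M_2]$ for stacked matrices, $M(S_1,S_2)$ for the submatrix with rows $S_1$ and columns $S_2$, and $M(:,S_2)$ when all rows are kept. The $i$th unit row vector is $e_i$. We put $Q_k(A,B)=[B,AB,\dots,A^{k-1}B]$ and $O_k(A,C)=[C;CA;\dots;CA^{k-1}]$, with $Q=Q_n$ and $O=O_n$. Input and output matrices may be empty.

## 2. Preliminaries

**Structured system theory:** Consider
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad z=Fx,$$
with $n$ states, $m$ inputs and $p$ outputs. A structured matrix $\bar M$ has fixed zeros and independent free real entries, marked $*$. A realization $M$ assigns values to the free entries. "Almost all" means all realizations outside a proper algebraic variety.

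The generic rank (grank) of a matrix with polynomial entries is its maximum rank, which is attained at almost all realizations. An equality between two such ranks therefore holds almost everywhere or almost nowhere. By Fubini's theorem, it can be tested by fixing one group of parameters generically before choosing the others.

**Graph-theoretic terminologies:** The digraph $\mathcal G(\bar A,\bar B,\bar C)$ has state, input and output vertex sets $X$, $U$, $Y$. It has an edge $(x_i,x_j)$, $(u_i,x_j)$ or $(x_i,y_j)$ when $\bar A_{ji}$, $\bar B_{ji}$ or $\bar C_{ji}$, respectively, is free. Its subgraphs on $X$ and on $X\cup Y$ are $\mathcal G(\bar A)$ and $\mathcal G(\bar A,\bar C)$.

A state is *output-reachable* if it has a path to $Y$, and *input-reachable* if it has a path from $U$. A *dilation* of $\mathcal G(\bar A,\bar C)$ is a set of states with fewer out-neighbors than elements. A *linking* is a family of vertex-disjoint paths.

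**Lemma 1** (Hosoe and Matsumoto, 1979; see Zhang et al., 2024, Lemma 3). *For almost all realizations of $(\bar A,\bar C)$, the nonzero eigenvalues of $A$ are simple. If every state is output-reachable, then for almost all realizations $\operatorname{rank}[A-\lambda I;C]=n$ for all $\lambda\neq0$.*

The *generic index* $\nu=\nu(\bar A)$ is the least $k\ge1$ with $\operatorname{grank}\bar A^k=\operatorname{grank}\bar A^{k+1}$. For almost all $A$, it is the size of the largest Jordan block at zero, or $1$ if there is no such block. By Lemma 1, almost all realizations are diagonalizable exactly when $\nu=1$. This is the generically diagonalizable case.

## 3. SFO and SOC

Write
$$\mathcal N(A,C)=\ker O(A,C),\qquad \mathcal N_0(A,C)=\mathcal N(A,C)\cap\ker A^n .$$
The triple $(A,C,F)$ is functionally observable when $\mathcal N(A,C)\subseteq\ker F$. Following Zhang et al. (2023), $(\bar A,\bar C,\bar F)$ is *SFO* if almost all its realizations are functionally observable. The triple $(\bar A,\bar B,\bar C)$ is *SOC* if $\operatorname{grank}\bar CQ(\bar A,\bar B)=p$.

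The set $X_F$ of *functional states* corresponds to the nonzero columns of $\bar F$, and we assume that it is nonempty. The pattern $\bar I_{X_F}$ has one row for each functional state, with a single free entry at that state.

The first step is a reduction to the zero eigenvalue. It is essentially contained in Zhang et al. (2024, Proposition 3 and Corollary 5).

**Lemma 2.** *The triple $(\bar A,\bar C,\bar F)$ is SFO if and only if every functional state is output-reachable and, for almost all $(A,C)$, every vector of $\mathcal N_0(A,C)$ vanishes on $X_F$.*

**Proof:** If all vectors of $\mathcal N$ vanish on $X_F$, then $\mathcal N\subseteq\ker F$ for every $F$. Otherwise this inclusion fails for almost all $F$. Thus SFO means that $\mathcal N$ vanishes on $X_F$ for almost all $(A,C)$. If $x_i$ is not output-reachable, then $e_i^{\intercal}\in\mathcal N$, so reachability is necessary.

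Let $\Pi$ be the projection onto the output-reachable states. No edge enters these states from the other states, so $\Pi A=A_{11}\Pi$ and $C=C_1\Pi$ for the corresponding subsystem $(A_{11},C_1)$. Hence $\Pi\mathcal N\subseteq\mathcal N(A_{11},C_1)$. By Lemma 1, $A_{11}$ is generically nilpotent on the latter space, and so $\Pi A^n\mathcal N=0$. Since $\mathcal N=\mathcal N_0\oplus A^n\mathcal N$, we obtain $\Pi\mathcal N=\Pi\mathcal N_0$. The claim follows. $\square$

We study two placement problems. In both, the matrix being designed may have any pattern.

- $\mathcal P_1$: given $\bar A$, $\bar F$ and installed sensors $\bar C_0$, minimize the number of rows of $\bar C$ such that $(\bar A,[\bar C_0;\bar C],\bar F)$ is SFO.
- $\mathcal P_2$: given $\bar A$, $\bar C$, installed actuators $\bar B_0$ and a horizon $1\le K\le n$, minimize the number of columns of $\bar B$ such that $\operatorname{grank}\bar CQ_K(\bar A,[\bar B_0,\bar B])=p$.

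The problems of Zhang et al. (2024) are the cases with $\bar C_0$ and $\bar B_0$ empty and $K=n$.

## 4. Characterizations of graded dilations

An ordinary dilation detects an unobservable vector that is annihilated by $A$. To detect vectors annihilated only by a higher power of $A$, we replace sets of states by integer labels.

A *grading* is a map $\ell:X\to\{0,1,2,\dots\}$. Its *support* is $\{x:\ell(x)>0\}$ and its *height* is $\max\ell$. Gradings are compared pointwise.

We attach *links* $(x,v,\tau)$ to $\mathcal G(\bar A,\bar C)$. Every edge $(x,v)$ gives a link $(x,v,0)$, whose weight is the corresponding entry of $A$ or $C$. Every state $x$ also gives a link $(x,x,1)$ of weight $-1$. For $v\in X\cup Y$, put
$$h_\ell(v)=\max\big(\{0\}\cup\{\ell(x)-\tau:(x,v,\tau)\text{ is a link}\}\big).$$
Call $v$ *active* if $h_\ell(v)>0$. Call a link $(x,v,\tau)$ *tight* if $v$ is active and $\ell(x)-\tau=h_\ell(v)$.

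The tight links form a bipartite graph $\mathcal B_\ell$ between the support of $\ell$ and the active vertices. Each active vertex has a neighbor in it, and each pair $(x,v)$ is joined by at most one tight link.

**Definition 1 (Graded dilation).** A grading $\ell$ is a *graded dilation* if every nonempty set $R$ of active vertices has more than $|R|$ neighbors in $\mathcal B_\ell$. The *deficiency* of any grading is
$$\delta(\ell)=\sum_{x\in X}\ell(x)-\sum_{v\in X\cup Y}h_\ell(v).$$

The zero grading is a graded dilation. The definition is local, since it involves only the edges leaving the support. If $\ell$ is the indicator of a set of states, then $\delta(\ell)$ is the size of the set minus its number of out-neighbors.

Let $T_\ell$ be the matrix of weights of the tight links, with rows indexed by the active vertices and columns by the support. Call $(A,C)$ *regular* if the rank of every submatrix of every $T_\ell$ equals the maximum matching size of the corresponding subgraph.

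Almost all realizations are regular. Indeed, only finitely many symbolic matrices $T_\ell$ occur. Their constant entries lie in positions $(x,x)$, so a perfect matching of a square submatrix is determined by its free entries. Distinct perfect matchings thus give distinct monomials of the determinant.

**Lemma 3.** *Let $(A,C)$ be regular, and let $T$ be a submatrix of some $T_\ell$ with no zero row.*

*(i) A column is covered by every maximum matching if and only if all vectors of $\ker T$ vanish at that column.*

*(ii) The space $\ker T$ contains a vector with no zero entry if and only if every nonempty set $R$ of rows has more than $|R|$ neighboring columns. In that case $T$ has full row rank.*

**Proof:** Both conditions in (i) say that deleting the column lowers the rank.

Suppose that the neighbor condition in (ii) holds. By Hall's theorem, each column is avoided by some matching that covers all rows. So $T$ has full row rank, and by (i) a generic kernel vector has no zero entry.

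If the condition fails, take a minimal violating set $R$, with neighbor set $\Gamma$. Minimality and the absence of zero rows give $|\Gamma|=|R|$, and Hall's condition holds on $R$. Thus $T(R,\Gamma)$ is nonsingular, and every kernel vector vanishes on $\Gamma\ne\emptyset$. $\square$

For $\xi\in\mathcal N_0(A,C)$, consider the sequences $x_i(t)=e_iA^t\xi$, $t=0,1,\dots$. Define their *lifetimes* by
$$\ell_\xi(x_i)=\min\{k\ge0:\ x_i(t)=0\text{ for all }t\ge k\}.$$
The height of $\ell_\xi$ is the least $k$ with $A^k\xi=0$. For a grading $\ell$, let
$$V(\ell)=\{\xi\in\mathcal N_0:\ell_\xi\le\ell\}.$$
On this subspace, let $\Lambda_\ell\xi$ be the vector of values $x(\ell(x)-1)$, indexed by the support of $\ell$.

**Lemma 4.** *We have $\Lambda_\ell V(\ell)\subseteq\ker T_\ell$ and $\dim V(\ell)\ge\delta(\ell)$. If $T_\ell$ has full row rank, both relations are equalities.*

**Proof:** Write $w$ for the link weights. A family of sequences comes from an unobservable vector exactly when
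$$\sum_{\text{links }(x,v,\tau)}w(x,v,\tau)\,x(t+\tau)=0\qquad\text{for all }v\in X\cup Y,\ t\ge0.\tag{1}$$
Impose $x(t)=0$ for $t\ge\ell(x)$. The equations with $t\ge h_\ell(v)$ then hold automatically. So $V(\ell)$ is isomorphic to the solution space of $\sum_vh_\ell(v)$ equations in $\sum_x\ell(x)$ unknowns. This proves the inequality.

Assign depth $\ell(x)-1-t$ to the unknown $x(t)$, and depth $h_\ell(v)-1-t$ to equation $(v,t)$. In an equation of depth $d$, the term $x(t+\tau)$ has depth
$$d-\big(h_\ell(v)-\ell(x)+\tau\big)\le d,$$
with equality exactly for tight links. Terms of negative depth are zero. Ordered by depth, the system is therefore block triangular.

Its diagonal block at depth $d$ consists of the rows of $T_\ell$ with $h_\ell(v)>d$ and the columns with $\ell(x)>d$. These rows vanish on the omitted columns, because a tight link satisfies $\ell(x)\ge h_\ell(v)$.

The equations of depth zero are $T_\ell\Lambda_\ell\xi=0$, which gives the inclusion. If $T_\ell$ has full row rank, so does every diagonal block. All equations are then independent, and every solution at depth zero extends successively to the other depths. $\square$

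**Theorem 1.** *Let $(A,C)$ be a regular realization of $(\bar A,\bar C)$.*

*(a) A grading $\ell$ is a graded dilation if and only if $\ell=\ell_\xi$ for some $\xi\in\mathcal N_0(A,C)$.*

*(b) For every grading $\kappa$, there is a greatest graded dilation $\ell^\kappa\le\kappa$. It satisfies $V(\kappa)=V(\ell^\kappa)$ and*
$$\dim V(\kappa)=\delta(\ell^\kappa)=\max_{\ell\le\kappa}\delta(\ell).\tag{2}$$

**Proof:** (a) If $\ell=\ell_\xi$, then $\Lambda_\ell\xi$ has no zero entry and lies in $\ker T_\ell$. By Lemma 3, $\ell$ is a graded dilation. Conversely, for a graded dilation, $T_\ell$ has full row rank and a kernel vector with no zero entry. By Lemma 4, this vector equals $\Lambda_\ell\xi$ for some $\xi\in V(\ell)$, and then $\ell_\xi=\ell$.

(b) A real vector space is not a finite union of proper subspaces. So one vector $\xi\in V(\kappa)$ maximizes all lifetimes simultaneously. By (a), $\ell^\kappa=\ell_\xi$ is the greatest graded dilation below $\kappa$, and $V(\kappa)=V(\ell^\kappa)$. Lemmas 3 and 4 give $\dim V(\kappa)=\delta(\ell^\kappa)$. Finally, $\delta(\ell)\le\dim V(\ell)\le\dim V(\kappa)$ for every $\ell\le\kappa$. $\square$

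**Corollary 1.** *Every graded dilation has height at most $\nu(\bar A)$. The graded dilations of height at most one are exactly the indicators of unions of minimal dilations. Moreover, $\nu(\bar A)$ is the maximum of $1$ and the largest height of a graded dilation of $\mathcal G(\bar A)$.*

**Proof:** The first and last statements follow from Theorem 1(a) and the meaning of the height of $\ell_\xi$. By the same theorem, the graded dilations of height at most one correspond to the supports of vectors in $\ker[A;C]$. These supports are the unions of minimal dependent sets of columns. By Hall's theorem, the minimal dependent sets are the minimal dilations. $\square$

The grading $\ell^\kappa$ can be found by lowering labels.

> **Algorithm 1: A maximum matching based algorithm for $\ell^\kappa$**
>
> 1. Set $\ell=\kappa$.
> 2. Find a maximum matching of $\mathcal B_\ell$. Let $S$ be the set of states in the support that cannot be reached by an alternating path from an unmatched state. These are the states covered by every maximum matching.
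> 3. If $S=\emptyset$, return $\ell$. Otherwise decrease $\ell$ by one on $S$ and go to Step 2.

**Proposition 1.** *Algorithm 1 returns $\ell^\kappa$ after at most $1+\max\kappa$ maximum matching computations.*

The proof is in the Appendix. With Corollary 1, it shows that $\nu(\bar A)$ is computable in polynomial time.

**Remark 1.** Integer labels and their tight subgraphs are familiar from the structural analysis of differential-algebraic equations (Pantelides, 1988; Pryce, 2001) and from combinatorial relaxation (Murota, 2000). We borrow that idea and apply it to unobservable motions of finite lifetime. The iteration bound parallels the one for steepest descent on discrete convex functions (Kolmogorov and Shioura, 2009).

## 5. SFO criteria for general systems

**Theorem 2.** *Let $(\bar A,\bar C,\bar F)$ be any structured triple, and let $k\ge\nu(\bar A)$, for instance $k=n$. The following statements are equivalent.*

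*(a) The triple is SFO.*

*(b) Every functional state is output-reachable, and*
$$\operatorname{grank}[\bar A^k;O_k(\bar A,\bar C)]=\operatorname{grank}[\bar A^k;O_k(\bar A,\bar C);\bar F].$$

*(c) Every functional state is output-reachable, and none lies in the support of a graded dilation of $\mathcal G(\bar A,\bar C)$.*

*(d) Every functional state is output-reachable, and Algorithm 1 with $\kappa\equiv k$ returns a grading that vanishes on $X_F$.*

**Proof:** For almost all $(A,C)$, we have $\mathcal N_0=\ker[A^k;O_k(A,C)]$. As in the proof of Lemma 2, the rank equality in (b) says that this space vanishes on $X_F$. Thus Lemma 2 gives (a)$\Leftrightarrow$(b).

The space $\mathcal N_0$ is $A$-invariant. So it vanishes at $x_i$ exactly when $\ell_\xi(x_i)=0$ for all $\xi\in\mathcal N_0$. Theorem 1(a) and Lemma 2 now give (a)$\Leftrightarrow$(c).

By Corollary 1, all graded dilations lie below $\kappa\equiv k$. Hence Proposition 1 gives (c)$\Leftrightarrow$(d). $\square$

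When $\nu=1$, condition (b) with $k=1$ is the rank test in Theorem 2 of Zhang et al. (2024). By Corollary 1, condition (c) is then their minimal dilation test. For larger $\nu$, the full range of heights is needed.

**Example 1.** Take two paths $a_k\to\dots\to a_1$ and $b_k\to\dots\to b_1$ with $k\ge2$, so that $\nu=k$. Let one output measure both $a_1$ and $b_1$, and let $X_F=\{a_k\}$. The only minimal dilation is $\{a_1,b_1\}$, so the ordinary dilation test is passed.

For $\ell(a_j)=\ell(b_j)=k-j+1$, the graph $\mathcal B_\ell$ is a path that alternates between $2k$ states and $2k-1$ active vertices. Thus $\ell$ is a graded dilation, and the system is not SFO. Any vector with a nonzero entry at $a_k$ has $A^{k-1}\xi\ne0$, so no graded dilation of smaller height detects the failure.

**Remark 2.** The labels returned in (d) also measure the extent of the failure. If $x_i$ is output-reachable, its label is generically the least $j$ such that $e_iA^j$ vanishes on $\mathcal N$. This follows from Theorem 1 and the proof of Lemma 2. For the unforced system, the label is therefore the order of the lowest derivative of $x_i$ that the outputs determine.

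## 6. Polynomial-time verifiable criteria for SOC

For $k\ge1$, define
$$r_k(\bar A,\bar B,\bar C)=\operatorname{grank}\bar C\,[Q_k(\bar A,\bar B),\bar A^k].$$
Let $\mathcal D_k$ be the layered digraph with state copies $X^0,\dots,X^k$, input copies $U^1,\dots,U^k$, and output set $Y$. The edges of $\bar A$ and $\bar B$ lead from $X^t\cup U^t$ to $X^{t-1}$, and those of $\bar C$ lead from $X^0$ to $Y$.

Let $\rho_k(\bar A,\bar B,\bar C)$ be the maximum size of a linking from $X^k\cup U^1\cup\dots\cup U^k$ to $Y$. One maximum flow computes it. Linking bounds of this kind go back to Murota and Poljak (1990), and Zhang et al. (2024) use the case $k=1$.

**Lemma 5.** *For every structured triple, $r_k\le\rho_k$. Equality holds for $k=1$ and $k=2$.*

**Proof:** Let $G=[A,B]$ and $G_t=\operatorname{diag}(G,I_{(t-1)m})$, so that
$$G_1\cdots G_k=[A^k,A^{k-1}B,\dots,B].$$
By the Cauchy–Binet formula, a nonzero minor of $CG_1\cdots G_k$ yields nonzero minors of the factors with matching index sets. Choosing a nonzero term in each gives a linking of the same size. Hence $r_k\le\rho_k$.

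In $\mathcal D_1$, each parameter labels one edge. Setting the parameters on a linking to one and all others to zero proves equality.

For $k=2$, take a maximum linking. Let $S_0$ be its terminal vertices, $S_1$ its vertices in $X^1\cup U^1$, and $S_2$ its initial vertices. The same specialization, applied separately to each factor, shows that $\det(CG)(S_0,S_1)$ and $\det G_2(S_1,S_2)$ are nonzero polynomials. Fix a realization at which both are nonzero.

We now insert a diagonal matrix of indeterminates, a standard device in matroid intersection (Murota, 2000). For $\Delta=\operatorname{diag}(\Delta_1,\Delta_2)$ with diagonal blocks of orders $n$ and $m$,
$$\det(CG\Delta G_2)(S_0,S_2)=\sum_S\det(CG)(S_0,S)\,\det G_2(S,S_2)\prod_{j\in S}\Delta_{jj}.$$
The monomials in $\Delta$ are distinct, and the term $S=S_1$ is nonzero. So for some invertible $\Delta$, the matrix
$$CG\Delta G_2=C[A\Delta_1A,\ A\Delta_1B,\ B\Delta_2]$$
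has rank at least $\rho_2$. The triple $(A',B',C')=(\Delta_1A,\Delta_1B,C\Delta_1^{-1})$ realizes the same patterns, and
$$C'[A'^2,A'B',B']=C[A\Delta_1A,\ A\Delta_1B,\ B]$$
has that same rank. Thus $r_2\ge\rho_2$. $\square$

Let $(\bar A_r,\bar B_r,\bar C_r)$ be the subsystem on the input-reachable states.

**Theorem 3.** *Suppose that*
$$\operatorname{grank}[Q_2(\bar A_r,\bar B_r),\bar A_r^2]=\operatorname{grank}Q(\bar A,\bar B).\tag{3}$$
*Then $\operatorname{grank}\bar CQ(\bar A,\bar B)=\rho_2(\bar A_r,\bar B_r,\bar C_r)$, so one maximum flow decides SOC. If $\nu(\bar A)\le2$, then (3) holds for every $\bar B$.*

**Proof:** Deleting the input-unreachable states changes neither $\operatorname{rank}Q$ nor $\operatorname{rank}CQ$. It does not increase the index, because $A_r$ is the restriction of $A$ to an invariant subspace. So we may assume that all states are input-reachable.

For every realization,
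$$\operatorname{im}Q(A,B)\subseteq\operatorname{im}[Q_2(A,B),A^2]\subseteq\operatorname{im}[B,A].\tag{4}$$
Under (3), the first two spaces coincide generically. Applying $C$ and Lemma 5 proves the rank formula.

By the dual of Lemma 1, $A$ is generically nilpotent on $\mathbb R^n/\operatorname{im}Q$. Hence $\operatorname{im}A^n\subseteq\operatorname{im}Q$. If $\nu\le2$, then $\operatorname{im}A^2=\operatorname{im}A^n$, and (3) follows. $\square$

Theorem 3 of Zhang et al. (2024) assumes that the outer two spaces in (4) have the same generic dimension, which implies (3). The next example shows that no number of layers makes the linking test exact at index three.

**Example 2.** Take three paths $a_1\to a_2\to a_3$, $b_1\to b_2\to b_3$ and $c_1\to c_2\to c_3$, so that $\nu=3$. Input $u_1$ acts on $a_1,b_2,c_1$, and input $u_2$ acts on $a_1,b_1,c_2$. Put a separate output on each of $a_1,a_3,b_2,b_3,c_2,c_3$.

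The six paths
$$(u_1^1,a_1^0),\quad(u_2^1,c_2^0),\quad(u_1^2,b_2^1,b_3^0),\quad(u_2^2,b_1^1,b_2^0),$$
$$(u_1^3,c_1^2,c_2^1,c_3^0),\quad(u_2^3,a_1^2,a_2^1,a_3^0)$$
are disjoint and extend to the six outputs. After truncating them when $k<3$, we obtain $\rho_k=6$ for every $k$.

Up to nonzero constant factors, the rows of $\sum_ts^tCA^tB$ are generically $f,\ s^2f,\ g,\ sg,\ g',\ sg'$, where
$$f=(\alpha_1,\alpha_2),\qquad g=(\beta_1,\beta_2s),\qquad g'=(\gamma_1s,\gamma_2).$$
Direct expansion gives
$$(\beta_1\gamma_2-\beta_2\gamma_1s^2)f-(\alpha_1\gamma_2-\alpha_2\gamma_1s)g+(\alpha_1\beta_2s-\alpha_2\beta_1)g'=0 .$$
This is a linear relation with constant coefficients among the six rows. So $\operatorname{grank}\bar CQ\le5$, and the system is not SOC.

## 7. The minimal sensor and actuator placement problems

### 7.1 Minimal sensor placement for SFO

In this subsection, gradings refer to $\mathcal G(\bar A,\bar C_0)$. For $j\in\{0,1\}$, let $\kappa_j$ equal $j$ on $X_F$ and $n$ elsewhere, and put
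$$\delta_j=\max_{\ell\le\kappa_j}\delta(\ell).$$

> **Algorithm 2: An optimal solution to $\mathcal P_1$ for general systems**
>
> 1. Compute $\ell=\ell^{\kappa_1}$ by Algorithm 1. Let $D$ be its support and $D_F=D\cap X_F$.
> 2. Find a largest matching of $\mathcal B_\ell$ whose columns lie in $D\setminus D_F$. Extend it along augmenting paths to a maximum matching of $\mathcal B_\ell$. Let $J$ be the set of unmatched columns in $D_F$.
> 3. Form $\bar C$ with $\max\{1,|J|\}$ rows. For $i\le|J|$, put a free entry in row $i$ at the $i$th state of $J$. In the first row, also put a free entry at every state of $X_F\setminus J$.

**Theorem 4.** *Let $\bar A$ be arbitrary, and suppose that $(\bar A,\bar C_0,\bar F)$ is not already SFO. The optimal value of $\mathcal P_1$ is*
$$p^*=\max\{1,\ \delta_1-\delta_0\}.\tag{5}$$
*Algorithm 2 finds an optimal solution, which measures only functional states, with at most $n+3$ maximum matching computations. If $\bar C_0$ is empty, then also*
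$$p^*=\max\big\{1,\ \operatorname{grank}O(\bar A,\bar I_{X_F})-\operatorname{grank}\big(O(\bar A,\bar I_{X_F})\bar A\big)\big\}.\tag{6}$$

**Proof:** Fix a generic, hence regular, realization $(A,C_0)$. Put $H=\mathcal N_0(A,C_0)$ and $V_j=V(\kappa_j)$. Then $V_0$ is the largest $A$-invariant subspace of $H$ that vanishes on $X_F$, and
$$V_1=\{\xi\in H:A\xi\in V_0\}.$$
Thus $V_1/V_0$ is the kernel of the map induced by $A$ on $H/V_0$. The kernel and cokernel of this map have the same dimension, so (2) gives
$$\pi:=\delta_1-\delta_0=\dim(V_1/V_0)=\dim H/(AH+V_0).\tag{7}$$

*Lower bound.* Let $\bar C$ be feasible, with $p\ge1$ rows, and take a generic realization $C$. Put $H'=\mathcal N_0(A,[C_0;C])$. By Lemma 2, $H'\subseteq V_0$.

If $\xi\in H$ satisfies $A\xi\in H'$ and $C\xi=0$, then $\xi\in H'$. So $C$ is injective on the kernel of the map induced by $A$ on $H/H'$. That kernel, and hence the cokernel, has dimension at most $p$. Therefore
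$$\pi=\dim H/(AH+V_0)\le\dim H/(AH+H')\le p .$$

*The size of $J$.* Let $\ell$ be as in Algorithm 2 and $T=T_\ell$. A vector $\xi\in V_1=V(\ell)$ vanishes on $X_F\setminus D$ and agrees with $\Lambda_\ell\xi$ on $D_F$. It belongs to $V_0$ exactly when it vanishes on $D_F$. By Lemmas 3 and 4, $\Lambda_\ell V_1=\ker T$. So $\pi$ is the dimension of the projection of $\ker T$ onto $D_F$, that is,
$$\pi=|D_F|-\operatorname{rank}T+\operatorname{rank}T(:,D\setminus D_F).\tag{8}$$
Augmentation keeps matched columns matched. The final matching thus covers exactly $\operatorname{rank}T(:,D\setminus D_F)$ columns outside $D_F$, and (8) gives $|J|=\pi$.

*Feasibility.* The final matching avoids $J$, so deleting the columns $J$ does not change the rank of $T$. Applying the count (8) to $T(:,D\setminus J)$ shows that a vector of $\ker T$ vanishing on $J$ vanishes on all of $D_F$. Hence the coordinates in $J$ have rank $\pi$ on $V_1$.

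Let $\bar C$ be the returned pattern. All its realizations vanish on $V_0$. The realization with ones at the entries assigned to $J$, and zeros elsewhere, has rank $\pi$ on $V_1$. Consequently, almost all realizations satisfy
$$V_1\cap\ker C=V_0 .$$

Suppose that some $\xi\in\mathcal N_0(A,[C_0;C])$ lies outside $V_0$. Since $A^n\xi=0$, there is a largest $t$ with $A^t\xi\notin V_0$. Then $A^t\xi\in V_1\cap\ker C=V_0$, a contradiction. So $\mathcal N_0(A,[C_0;C])$ vanishes on $X_F$. Every functional state has an edge to a new output, and Lemma 2 gives SFO.

This proves (5). The number of matching computations follows from Proposition 1.

Finally, let $\bar C_0$ be empty and put $W=\mathcal N(A,I_{X_F})$. The rank difference in (6) equals $\dim\{\xi:A\xi\in W\}-\dim W$. Split both spaces along $\mathbb R^n=\ker A^n\oplus\operatorname{im}A^n$. Their parts in $\operatorname{im}A^n$ agree, because $A$ is invertible there. Their parts in $\ker A^n$ are $V_1$ and $V_0$. Thus (7) gives (6). $\square$

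Theorem 5 of Zhang et al. (2024) states that their Algorithms 2 and 3 return a feasible pattern with the fewest rows among those that measure only functional states. They conjecture that this restriction costs nothing.

**Corollary 2.** *The conjecture is true. For every $(\bar A,\bar F)$, Algorithms 2 and 3 of Zhang et al. (2024) solve $\mathcal P_1$ with empty $\bar C_0$ optimally.*

**Proof:** By Theorem 4, some optimal solution measures only functional states. $\square$

When $\nu=1$ and $\bar C_0$ is empty, we have $V_1=\ker A$ and $V_0=\ker[A;I_{X_F}]$. Then (5) reduces to their formula $\max\{1,\operatorname{grank}[\bar A;\bar I_{X_F}]-\operatorname{grank}\bar A\}$.

### 7.2 Minimal actuator placement for SOC

We begin with numerical systems. For full-state control, the minimum number of inputs is the largest geometric multiplicity of $A$ (see Zhou, 2016). The next result covers arbitrary outputs.

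**Proposition 2.** *Let $A,B_0,C$ be real matrices, let $1\le K\le n$, and put $Q^0=Q_K(A,B_0)$. For $m\ge1$ and almost all $B\in\mathbb R^{n\times m}$, the rank of $CQ_K(A,[B_0,B])$ is*
$$\sigma=\min\Big\{mK+\operatorname{rank}CQ^0,\ \ \min_f\big(m\deg f+\operatorname{rank}C[Q^0,f(A)]\big)\Big\}.\tag{9}$$
*Here $f$ ranges over the monic complex divisors of the minimal polynomial of $A$, including $1$. No $B$ gives a larger rank, and allowing all monic $f$ leaves $\sigma$ unchanged.*

**Proof:** Counting columns gives the upper bound $mK+\operatorname{rank}CQ^0$. For any monic $f$, division of $s^t$ by $f$ shows that
$$\operatorname{im}A^tB\subseteq\operatorname{im}Q_{\deg f}(A,B)+\operatorname{im}f(A).$$
So every monic $f$ gives the corresponding upper bound. It remains to show that $\sigma$ is attained.

We count dimensions over $\mathbb C$, using the standard fiber dimension theorem. If a polynomial map sends a constructible set $W$ onto $Z$ and all fibers have dimension at most $d$, then $\dim W\le\dim Z+d$. If all fibers have dimension at least $d$, then $\dim W\ge\dim Z+d$.

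Put
$$L_f=\{z\in\mathbb C^{1\times p}:\ zCQ^0=0,\ zCf(A)=0\},\qquad d_f=\min\{K,\deg f\}.$$
The two terms of (9) give
$$\dim L_f\le p-\sigma+m\,d_f .\tag{10}$$

For a row vector $z$, let $f_z$ be the monic polynomial of least degree with $zCf_z(A)=0$. It divides the minimal polynomial of $A$. The set $L_f^\circ=\{z\in L_f:f_z=f\}$ is obtained from $L_f$ by removing finitely many subspaces, so it is constructible.

For $z\in L_f^\circ$, the rows $zCA^t$ with $0\le t<K$ span a space of dimension exactly $d_f$. The equation $zCQ_K(A,B)=0$ therefore imposes $d_f$ independent conditions on each column of $B$. By (10), the set
$$W_f=\{(z,B):z\in L_f^\circ,\ zCQ_K(A,B)=0\}$$
has dimension at most $mn+p-\sigma$.

The finite union $W=\bigcup_fW_f$ consists of all pairs with $zCQ_K(A,[B_0,B])=0$. Let $r$ be the largest rank of $CQ_K(A,[B_0,B])$ over complex $B$. The fiber of $W$ over each $B$ has dimension at least $p-r$. Hence
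$$mn+p-r\le\dim W\le mn+p-\sigma ,$$
and $r\ge\sigma$. Some minor of order $\sigma$ is thus a nonzero polynomial in $B$, and it is nonzero for almost all real $B$. $\square$

In the structured case, only the powers $f=s^k$ matter.

**Theorem 5.** *Let $\bar A$ be arbitrary and $\operatorname{grank}\bar C=p$. Put $r_k=r_k(\bar A,\bar B_0,\bar C)$, and suppose that $q=\operatorname{grank}\bar CQ_K(\bar A,\bar B_0)$ is less than $p$. The optimal value of $\mathcal P_2$ is*
$$m^*=\max\Big\{\Big\lceil\frac{p-q}{K}\Big\rceil,\ \max_{1\le k\le\min\{\nu,K\}}\Big\lceil\frac{p-r_k}{k}\Big\rceil\Big\},\tag{11}$$
*and the $n\times m^*$ pattern with all entries free is optimal. In particular, for empty $\bar B_0$ and $K=n$,*
$$m^*=\max\Big\{1,\ \max_{1\le k\le\nu}\Big\lceil\frac{p-\operatorname{grank}\bar C\bar A^k}{k}\Big\rceil\Big\}.\tag{12}$$

**Proof:** Freeing an entry of $\bar B$ cannot lower a generic rank. So $m$ actuators suffice exactly when the fully free $n\times m$ pattern does. Since $q<p$, we need $m\ge1$. Fix a generic $(A,B_0,C)$ and apply Proposition 2.

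By Lemma 1, each divisor in (9) has the form $f=s^kg$, where $k\le\nu$ and the roots of $g$ are distinct simple nonzero eigenvalues. Then $\dim\ker g(A)=\deg g$. So $\operatorname{im}f(A)$ is a subspace of $\operatorname{im}A^k$ of codimension at most $\deg g$. As $m\ge1$,
$$m\deg f+\operatorname{rank}C[Q^0,f(A)]\ \ge\ mk+\operatorname{rank}C[Q^0,A^k].$$
It therefore suffices to use $f=s^k$ with $0\le k\le\nu$.

The term for $k=0$ equals $p$, and the terms with $k>K$ are at least $mK+q$. For $1\le k\le K$, we have $\operatorname{im}[Q^0,A^k]=\operatorname{im}[Q_k(A,B_0),A^k]$, so the term equals $mk+r_k$. The generic rank achieved by $m$ new actuators is thus
$$\min\Big\{p,\ mK+q,\ \min_{1\le k\le\min\{\nu,K\}}(mk+r_k)\Big\}.$$
Requiring this to equal $p$ gives (11). For $K=n$, the first term of (11) is $1$, because $0<p-q\le n$. This gives (12). $\square$

Since $\operatorname{grank}\bar C\bar A^k$ is constant for $k\ge\nu$, the maximum in (12) may equally be taken over all $k\ge1$.

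**Remark 3.** For $\nu=1$, (12) is the formula in Theorem 6 of Zhang et al. (2024). For $\bar C=\bar I_n$ and empty $\bar B_0$, the inequality $\dim\ker A^k\le k\dim\ker A$ reduces (11) to the formula of Han et al. (2026). Rank quotients like those in (12) appear in Joseph (2020) as necessary conditions for a different problem, output control with sparse inputs of time-varying support.

**Example 3.** Let $\mathcal G(\bar A)$ consist of $N$ disjoint paths, each with $k\ge2$ states. If the functional states are the initial vertices, (6) gives $p^*=N$. If each terminal vertex has its own output, then $\operatorname{grank}\bar C\bar A^j$ equals $N$ for $j<k$ and $0$ for $j=k$, so (12) gives $m^*=\lceil N/k\rceil$. Both formulas for diagonalizable systems would give $1$ here, whatever the value of $N$.

Theorem 5 and Lemma 5 yield a deterministic solution for index at most two.

**Corollary 3.** *Under the assumptions of Theorem 5, let $K=n$ and $\nu(\bar A)\le2$. With $\rho_k=\rho_k(\bar A,\bar B_0,\bar C)$,*
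$$m^*=\max\{1,\ p-\rho_1,\ \lceil(p-\rho_2)/2\rceil\}.$$
*So two maximum flow computations solve $\mathcal P_2$.*

**Proof:** For $\nu=2$, substitute $r_k=\rho_k$ in (11). For $\nu=1$, we have $r_2=r_1$, and the last term is redundant. $\square$

**Example 4.** At index three, the ranks in (12) cannot be replaced by linking numbers. In Example 2, turn $u_1$ and $u_2$ into states lying on two new disjoint cycles of length three. The cycle blocks are generically invertible, so the index is still three.

The six paths extend backwards around the cycles without meeting, so $\rho_k=6$ for all $k$. However, the columns of the new $CA^3$ lie in the column space of the old $CQ$, which has dimension at most five. For four disjoint copies of this system, (12) gives $m^*\ge\lceil4/3\rceil=2$, whereas linking numbers would give $1$.

For general $\nu$, random integer substitution evaluates (11) in polynomial time with high probability. The last result identifies what a deterministic algorithm would require.

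**Proposition 3.** *Problem $\mathcal P_2$ with empty $\bar B_0$ and $K=n$ is solvable in deterministic polynomial time for all patterns if and only if SOC is decidable in deterministic polynomial time for all patterns.*

The proof is in the Appendix.

## 8. Conclusions

Graded dilations extend the dilation criterion for SFO to all structured systems with independent parameters. They also give a polynomial-time solution of the unconstrained sensor placement problem, which confirms that measuring only functional states is optimal. A dimension count gives a closed formula for the unconstrained actuator problem. For SOC, the linking methods considered here are exact up to generic index two and can fail at index three. Deterministic evaluation of the actuator formula for arbitrary patterns is equivalent to the verification problem of Murota and Poljak, and is left open.

## Appendix

**Proof of Proposition 1:** Fix a regular realization and write $\ell^*=\ell^\kappa$. If $x\in S$, then Lemmas 3(i) and 4 give $x(\ell(x)-1)=0$ for every $\xi\in V(\ell)$. Step 3 therefore leaves $V(\ell)$ unchanged, and $\ell^*\le\ell\le\kappa$ holds throughout.

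By Lemma 3, $S$ is empty exactly when $\ell$ is a graded dilation. In the range $\ell^*\le\ell\le\kappa$, this happens exactly when $\ell=\ell^*$.

Suppose that $\mu=\max(\ell-\ell^*)>0$, and let $Z$ be the set of states attaining this maximum. We show that $Z\subseteq S$. Each round then lowers $\mu$ by one, which proves the bound.

If $Z\not\subseteq S$, Lemma 3(i) gives $z\in\ker T_\ell$ for which $Z'=\{x\in Z:z_x\ne0\}$ is nonempty. Increase $\ell^*$ by one on $Z'$ to obtain a grading $\ell'\le\kappa$. Let
$$R=\{v:h_{\ell'}(v)=h_{\ell^*}(v)+1\},$$
so that $\delta(\ell')=\delta(\ell^*)+|Z'|-|R|$.

For each $v\in R$, there is a link $(x,v,\tau)$ with $x\in Z'$ and $\ell^*(x)-\tau=h_{\ell^*}(v)$. It follows that $h_\ell(v)=h_{\ell^*}(v)+\mu>0$, and this link is tight for $\ell$. Any link $(x',v,\tau')$ that is tight for $\ell$ satisfies
$$\ell(x')-\tau'=h_{\ell^*}(v)+\mu\ \ge\ \ell^*(x')-\tau'+\mu ,$$
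so $x'\in Z$.

Thus $T_\ell(R,Z')$ has no zero row, and it annihilates the restriction of $z$ to $Z'$, which has no zero entry. Lemma 3(ii) gives $|R|<|Z'|$; this also holds if $R$ is empty. Hence $\delta(\ell')>\delta(\ell^*)$, contradicting (2). $\square$

**Proof of Proposition 3:** Given a test for SOC, one can try the fully free input patterns with $m=1,\dots,n$. This direction was observed by Zhang et al. (2024).

For the converse, let $(\bar A,\bar B,\bar C)$ be given. Delete the input-unreachable states, and let $n$ be the remaining number of states. We may assume $\operatorname{grank}\bar C=p\ge1$, since SOC fails when this rank is below $p$.

Replace each input by the terminal state of a new path with $n$ states, and call the resulting pair $(\bar A',\bar C')$. Generically,
$$\operatorname{im}C'A'^n=\operatorname{im}C[Q(A,B),A^n]=\operatorname{im}CQ(A,B),$$
where the second equality uses $\operatorname{im}A^n\subseteq\operatorname{im}Q$ from the proof of Theorem 3. Let $r$ be the dimension of this space.

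Put $N=np$. Form the disjoint union of $n$ copies of $(\bar A',\bar C')$ and $nN$ further paths. Each further path has $n$ states and its own output at its terminal vertex. The union has polynomial size, an output matrix of full generic row rank, and index at least $n$. Its $k$th quotient in (12) is:

- at most $np=N$ for $k<n$;
- exactly $N+p-r$ for $k=n$;
- at most $n(p+N)/(n+1)=N$ for $k>n$.

Its optimal number of actuators is therefore $N+p-r$. This equals $N$ exactly when the given system is SOC. $\square$
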